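# A Polynomial-Time (3+η)-Approximation for Fair Wasserstein Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair Wasserstein coreset replaces a dataset by $m$ weighted samples that satisfy demographic parity and are as close as possible to the data in Wasserstein distance. Xiong et al. introduced the problem and proved that their algorithm stops at a stationary point, under smoothness and uniqueness assumptions. Their theorems give neither a polynomial running time nor a bound on the distance reached. We prove a global guarantee. For every fixed number of group–outcome pairs and every fixed $\eta>0$, a deterministic polynomial-time algorithm returns a coreset whose distance to the data is at most $3+\eta$ times the optimum. It uses at most $m$ samples and violates no fairness constraint. The size $m$ and the dimension are unrestricted, and the result covers $W_1$ in general metrics and $W_2$ in Euclidean space. We also show that when the number of outcomes is part of the input, every constant ratio is NP-hard to achieve.

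## 1 Introduction

Large datasets are often replaced by small weighted summaries before a model is trained. When the model makes decisions about people, the summary should stay close to the data without reproducing disparities between groups. Xiong et al. [1] formalized this as the fair Wasserstein coreset (FWC) problem: among distributions with at most $m$ atoms that satisfy demographic parity, find the one closest to the empirical distribution.

Their algorithm fixes the group and outcome of every atom in advance, and then alternates between updating the transport plan and moving the atoms. Their main guarantee [1, Theorems 5.3 and 5.4] is monotone descent, stationarity at termination for smooth costs, and finite termination when the updates are unique.

A stationary point can be arbitrarily bad. With one group and one outcome, the algorithm is Lloyd's method. On the corners of an $L\times1$ rectangle, the midpoints of the long sides form a fixed point of squared cost $L^2/4$, while the midpoints of the short sides cost $1/4$. To our knowledge, no polynomial-time algorithm with a bounded approximation ratio has been given for FWC.

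**Contributions.** Let $K$ be the number of group–outcome pairs. For a binary attribute and a binary outcome, $K=4$.

1. For fixed $K$, we approximate the global optimum within $3+\eta$ in polynomial time, respecting both the size and the fairness constraints (Theorem 5.4). The benchmark optimizes over features, groups, outcomes and weights together.
2. If $\mathrm{poly}(K/\eta)$ additional atoms are allowed, we obtain the same ratio in time polynomial in $K$ as well (Corollary 5.5).
3. Without additional atoms, the restriction on $K$ is necessary, even for a single feature (Theorem 6.1).

The exact subroutine is described in Appendix A, and the remaining proofs are in Appendix B.

## 2 Background and Related Work

**Notation.** A *label* is a group–outcome pair in $\mathcal L=\mathcal D\times\mathcal Y$, and $K=|\mathcal L|$. The samples $Z_1,\dots,Z_n$ lie in $\mathcal X\times\mathcal L$, and $\mu$ is their empirical distribution. The label marginal of a distribution $\nu$ is $q(\nu)$, a point of the probability simplex $\Sigma_K$. Input numbers are rational, and $|I|$ is the input length, including the list of labels.

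**Wasserstein distance.** The transport cost is $c=\rho^p$, where either $p=1$ and $\rho$ is a metric, or $p=2$ and $\rho$ is Euclidean. We write $W(\mu,\nu)$ for the $p$-th root of the optimal transport cost. We assume that there is a metric $\gamma$ on labels such that
$$
\rho\big((x,a),(x,b)\big)=\gamma(a,b)\le\rho\big((x,a),(x',b)\big)\qquad\text{for all }x,x',a,b. \tag{1}
$$
Both costs used in [1], $\|z-z'\|_1$ and $\|z-z'\|_2^2$, satisfy (1). The objective in [1] is $W^p$, so for the squared cost our ratio reads $9+\eta$ in their normalization.

**Demographic parity.** Given a target outcome distribution $p_{Y_T}$ and a tolerance $\epsilon\ge0$, the linear constraints of [1] are
$$
(1-\epsilon)\,p_{Y_T}(y)\sum_{y'}q_{d,y'}\ \le\ q_{d,y}\ \le\ (1+\epsilon)\,p_{Y_T}(y)\sum_{y'}q_{d,y'}\qquad\text{for all }d,y. \tag{2}
$$
They define a polytope $Q\subseteq\Sigma_K$, and we call $\nu$ *fair* if $q(\nu)\in Q$. Our algorithm accepts any nonempty polytope $Q\subseteq\Sigma_K$ given by linear inequalities. For example, one may also prescribe the mass of each group.

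**Constrained clustering.** Cheng et al. [2] give approximation algorithms for $k$-means with homogeneous linear constraints inside each cluster. Such constraints survive the merging of clusters. Constraints (2) couple different clusters and can fail after a merge. Fair labeled clustering [3] is closer to FWC, since it constrains the population served by each label, but it takes the center locations as given. General frameworks for constrained clustering reach $1+\eta$ in Euclidean space [4] and $3+\eta$ for metric $k$-median [5], in time exponential in the number of centers. For unconstrained metric $k$-median with candidate centers, the approximation threshold is $1+2/e$ [6, 7].

**Techniques we build on.** Our test swaps are those of Arya et al. [8], in the form given by Gupta and Tangwongsan [9]. The Euclidean estimate follows Kanungo et al. [10]. Opening a few extra centers and then removing them is due to Li and Svensson [11]. The split into instances that can spare centers and stable instances appears in [12], and local search on stable instances is analyzed in [13]. Moving the data onto an unconstrained solution is a standard step [14], as is dynamic programming over vectors of counts [15].

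Two ingredients are added here. One is a penalized local search that loses nothing in the ratio from the global constraints. The other is an exact algorithm for data supported on $m+O(1)$ points.

## 3 Preparing the Optimization Problem

We reduce FWC to a finite problem and construct three subroutines.

**Step 1. Restrict to finitely many candidates.** If the allowed feature vectors form a finite set $\mathcal X_0$ given in the input, nothing is needed. For continuous features, we use sampling bounds known from [16] and [17].

**Lemma 3.1.** *Suppose that $c=\|\cdot\|_2^2$ and $\mathcal X$ is convex, or that $c=\|\cdot\|_1$ and $\mathcal X$ is a product of intervals. Let $g\ge5$ be odd. Let $\mathcal X_0$ consist of the means, respectively the coordinatewise medians, of all multisets of $g$ sample feature vectors. Restricting features to $\mathcal X_0$ increases the optimal value of $W^p$ by a factor of at most $1+4/\sqrt g$.*

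From now on all atoms lie in $\mathcal F=\mathcal X_0\times\mathcal L$. Define
$$
\omega_k=\min\{W(\mu,\nu):\ \nu\text{ is fair and has at most }k\text{ atoms}\},
$$
with $\omega_k=\infty$ if there is no such $\nu$, in particular if $k\le0$.

**Step 2. Correct label masses by a flow.** A *flow* is an antisymmetric matrix $r\in\mathbb R^{\mathcal L\times\mathcal L}$. Put
$$
(\operatorname{div}r)_b=\sum_a r_{ab},\qquad \langle r,r'\rangle_\gamma=\sum_{a<b}\gamma(a,b)^{2p}\,r_{ab}r'_{ab},
$$
and let $\|\cdot\|_\gamma$ be the associated norm. Let $e(a,b)$ be the unit flow along the edge from $a$ to $b$, with $e(a,a)=0$. For atoms $s,u$, we write $e(s,u)$ for the unit flow between their labels. By (1),
$$
\|e(s,u)\|_\gamma\le c(s,u). \tag{3}
$$

**Lemma 3.2.** *If $q(\nu)+\operatorname{div}r\in Q$, one can compute in polynomial time a fair distribution $\nu'=\mathrm{Relabel}(\nu,r)$ with at most $K^2$ more atoms than $\nu$ and with $W(\nu,\nu')^p\le K^2\|r\|_\gamma$.*

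**Step 3. Solve the problem exactly for data with few locations.**

**Lemma 3.3.** *Let $\mu'$ be supported on at most $k+j$ points of $\mathcal F$, where $j\ge0$, with masses that are multiples of $1/n$. In time $|I|^{O(j+K)}$ one can find a distribution $\mathrm{Project}(\mu',k)$ closest to $\mu'$ among all fair distributions with at most $k$ atoms, or report that none exists.*

**Step 4. Compute a starting point.** For nonempty $S\subseteq\mathcal F$, let $\operatorname{cost}(S)=\frac1n\sum_i\min_{s\in S}c(Z_i,s)$. Let $\mu_S$ be obtained by moving each sample to a nearest point of $S$. If $\nu^*$ attains $\omega_k$, then $\nu=\mathrm{Project}(\mu_S,k)$ satisfies
$$
W(\mu,\nu)\le W(\mu,\mu_S)+W(\mu_S,\nu^*)\le2\operatorname{cost}(S)^{1/p}+\omega_k. \tag{4}
$$

For $p\in\{1,2\}$, there is a deterministic polynomial-time algorithm that minimizes $\operatorname{cost}(S)^{1/p}$ over $|S|\le k$ within an absolute constant factor $\alpha_0$ [8, 9]. Take $\alpha_0$ to be an integer and put $C_0=(2\alpha_0+1)^2$. Projecting the output of that algorithm defines a procedure $\mathrm{Start}(k)$. It either detects that $\omega_k=\infty$, or returns a fair $\nu_0$ with at most $k$ atoms and the number $B=W(\mu,\nu_0)^p$. By (4),
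$$
\omega_k^p\le B\le C_0\,\omega_k^p. \tag{5}
$$

Even with the optimal ratio of [7], inequality (4) gives only $3+4/e\approx4.47$ for $p=1$. The next section brings the ratio down to $3+\eta$.

## 4 Local Search for the Prepared Problem

Fix an integer $t\ge121$, to be chosen of order $\eta^{-2}$, and set
$$
\zeta=1/t,\qquad \delta=(tK)^{-4},\qquad H=2K^4t^9,\qquad h=H+K^2,\qquad h'=h+K^2,
$$
$$
\beta=\frac{\zeta^2}{K^2h'},\qquad H'=t\Big(3h'+\frac{4C_0}{\zeta^2\beta}+1\Big).
$$

### 4.1 The Penalized Objective

A *plan into $S$* is a nonnegative matrix $P$, indexed by samples and points of $S$, whose rows sum to $1/n$. Its column sums define a distribution $\nu_P$. Given a budget $k$, a scale $B>0$ and a price $\varphi>0$, define
$$
G(S)=\min_{P,r}\Big\{\sum_{i,s}c(Z_i,s)P_{is}+\frac{\|r\|_\gamma^2}{\delta B}\ :\ P\text{ is a plan into }S,\ \ q(\nu_P)+\operatorname{div}r\in Q\Big\}, \tag{6}
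$$
$$
\Phi(S)=G(S)+\varphi\max\{|S|-k,0\}.
$$

Because the penalty is quadratic, a swap that moves little mass between labels affects it almost linearly. A swap that moves much mass can be carried out fractionally, by keeping both the old and the new atoms. This is why the search may exceed the budget at a price.

The procedure $\mathrm{Search}(k,\nu_0,B,Q,\varphi)$ starts from $S=\operatorname{supp}\nu_0$. A *move* deletes at most $t$ points and inserts at most $t$ points, leaving a nonempty set. While some move lowers $\Phi$ by more than $\varphi/k$, the procedure makes such a move. It returns the final $S$ and a minimizer $(P,r)$ of (6).

### 4.2 Meeting the Size Constraint

The search runs twice. One run ignores fairness and is then projected exactly. The other uses a budget smaller than $m$, which leaves room for extra atoms.

> **Algorithm 1.**
> 1. Compute $(\nu_0,B)=\mathrm{Start}(m)$. If $B=0$, return $\nu_0$.
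> 2. Obtain $S$ from $\mathrm{Search}(m,\nu_0,B,\Sigma_K,B/H')$, and set $\nu_1=\mathrm{Project}(\mu_S,m)$.
> 3. If $\omega_{m-h}=\infty$, return $\nu_1$. Otherwise compute $(\nu_0',B')=\mathrm{Start}(m-h)$.
> 4. Obtain $(P,r)$ from $\mathrm{Search}(m-h,\nu_0',B',Q,B'/H)$, and set $\nu_2=\mathrm{Relabel}(\nu_P,r)$.
> 5. Return whichever of $\nu_1,\nu_2$ is closer to $\mu$.

We assume $\omega_m<\infty$, which always holds if $m\ge K$. If the algorithm passes line 1, then $\omega_m>0$ by (5), so $B'>0$ in line 4.

## 5 Theoretical Guarantees

### 5.1 Computational Complexity

**Lemma 5.1.** *Let $\nu_0$ be fair with at most $k$ atoms, and let $W(\mu,\nu_0)^p\le B$. Then $\mathrm{Search}$ makes at most $kB/\varphi$ moves and returns $S$ with $\Phi(S)\le B$ and $|S|\le k+B/\varphi$. Algorithm 1 runs in time $|I|^{\mathrm{poly}(K,t)}$.*

### 5.2 Approximation Guarantees

The first result compares a local optimum with every fair coreset of cost at most $B$.

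**Proposition 5.2.** *Under the assumptions of Lemma 5.1, run $\mathrm{Search}(k,\nu_0,B,Q,B/H)$ and let $\nu=\mathrm{Relabel}(\nu_P,r)$. Then $\nu$ is fair and has at most $k+h$ atoms. For every fair $\nu^*$ with at most $k$ atoms and $W(\mu,\nu^*)^p\le B$,*
$$
W(\mu,\nu)\le3\,W(\mu,\nu^*)+12\sqrt\zeta\,B^{1/p}.
$$

This suffices when giving up $h$ atoms barely changes the optimum. The second result covers all other instances.

**Proposition 5.3.** *If $\omega_m>0$ and $\omega_{m-h}>(1+2\zeta)\omega_m$, then the set $S$ in line 2 satisfies $\operatorname{cost}(S)\le(1+25C_0\zeta)\,\omega_m^p$.*

**Theorem 5.4 (main theorem).** *Let $\eta\in(0,1]$, and let the cost be as in Section 2. Suppose the allowed features form a finite set given in the input, or a continuous set as in Lemma 3.1. On every feasible instance, a deterministic algorithm running in time $|I|^{\mathrm{poly}(K/\eta)}$ returns a fair distribution $\nu$ with at most $m$ atoms such that*
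$$
W(\mu,\nu)\le(3+\eta)\,\inf\{W(\mu,\nu'):\ \nu'\text{ is fair and has at most }m\text{ atoms}\}.
$$

The infimum is that of the original problem (4) of [1], before labels are fixed. By the monotonicity in [1, Theorem 5.3], the bound also survives any number of iterations of their algorithm started from our atoms and labels.

**Corollary 5.5.** *If the output may have $m+\mathrm{poly}(K/\eta)$ atoms, the same guarantee against the $m$-atom optimum is achieved in time $|I|^{\mathrm{poly}(1/\eta)}$, with an exponent independent of $K$.*

### 5.3 Generalization Guarantees

The Wasserstein bound in [1, Proposition 5.5] contains the objective value reached by the algorithm as an uncontrolled term. We can replace that term by the best value attainable for the population.

**Corollary 5.6.** *For every distribution $\mu_*$ with finite $p$-th moment, the output of Theorem 5.4 satisfies*
$$
W(\mu_*,\nu)\le(3+\eta)\inf_{\nu'}W(\mu_*,\nu')+(4+\eta)\,W(\mu_*,\mu),
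$$
*where $\nu'$ ranges over fair distributions with at most $m$ atoms.*

## 6 A Complementary View: Coresets as Bin Packing

When features are far apart compared with labels, each atom is tied to one location and inherits its mass. Choosing labels to satisfy (2) then becomes a packing problem.

**Theorem 6.1.** *Fix a rational $\epsilon\in[0,1)$ and either of the costs $\|\cdot\|_1$ and $\|\cdot\|_2^2$. Consider FWC with constraints (2), two groups, one real feature, and $|\mathcal Y|$ part of the input. Approximating the optimum within a factor $2^n$ is NP-hard. Under the Exponential Time Hypothesis (ETH), it cannot be done in time $f(K)\,|I|^{o(K/\log K)}$ for any computable $f$.*

Under ETH, the exponent in Theorem 5.4 must therefore grow with $K$. Corollary 5.5 shows that the exact size constraint is the cause.

## 7 Discussion and Conclusions

For a fixed number of labels, fair Wasserstein coresets can be computed within $3+\eta$ of the global optimum in polynomial time, with no constraint relaxed.

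The result has three limitations. First, we do not know whether $3$ is optimal. For general metrics with finite candidate sets, the case $K=1$ gives the lower bound $1+2/e$ [6, 7]. Second, the exponents are large, and we make no claim of practical speed. Third, the algorithm chooses how many atoms receive each label. We do not treat the variant in which these counts are also prescribed.

# Appendix

## A Details on the Exact Projection (Lemma 3.3)

Call the support points of $\mu'$ *sites*. There are $N\le k+j$ of them, and site $s$ has mass $n_s/n$ for a positive integer $n_s$.

**Structure of an optimal solution.** Fix the atoms and the label marginal of an optimal solution. Minimizing the cost over plans with these atoms and this marginal is a linear program with $N+K$ equality constraints. An optimal vertex has at most $N+K$ positive entries. View these entries as the edges of a bipartite graph between sites and atoms, and discard isolated atoms.

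While there are fewer than $k$ atoms and some atom has degree at least two, make a copy of that atom and hand one of its edges to the copy. At the end, either every atom has degree one or there are exactly $k$ atoms. In both cases
$$
\sum_{\text{sites}}(\deg-1)\le K,\qquad \sum_{\text{atoms}}(\deg-1)\le j+K.
$$

Call an edge *exceptional* if it shares an endpoint with another edge. Since $\deg\le2(\deg-1)$ whenever $\deg\ge2$, there are at most $2j+4K$ exceptional edges. For each site, either all its edges are exceptional, or it sends all its mass to an atom that serves no other site.

**The algorithm.** Enumerate all sets $E$ of at most $2j+4K$ pairs consisting of a site and a point of $\mathcal F$. Call a site *free* if it does not occur in $E$. Discard $E$ if the number of free sites plus the number of distinct atoms in $E$ exceeds $k$.

Giving a free site $s$ its own atom with label $a$ costs at best
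$$
c_{s,a}=\frac{n_s}{n}\min_{x\in\mathcal X_0}c\big(s,(x,a)\big).
$$
List the free sites as $s_1,s_2,\dots$. For $v\in\{0,\dots,n\}^K$, let $D_i(v)$ be the least cost of labeling the first $i$ of them so that the label masses are $v/n$. Then $D_0(0)=0$, all other entries of $D_0$ are infinite, and
$$
D_i(v)=\min_{a:\,v_a\ge n_{s_i}}\big\{D_{i-1}(v-n_{s_i}\mathbf 1_a)+c_{s_i,a}\big\},
$$
where $\mathbf 1_a$ is the $a$-th unit vector.

For each finite entry $v$ of the last table, solve the linear program that transports the remaining sites along $E$ at least cost, subject to their label masses plus $v/n$ lying in $Q$. Return the cheapest combination over all $E$ and $v$.

Every feasible combination is fair and has at most $k$ atoms. Taking $E$ to be the exceptional edges above, and $v/n$ to be the label masses on the other edges, gives cost at most the optimum. The algorithm is therefore exact, and it finds no combination precisely when the problem is infeasible. Its running time is $|I|^{O(j+K)}$. ∎

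## B Theoretical Proofs

### B.1 Proofs of Lemmas 3.1, 3.2 and 5.1

**Proof of Lemma 3.1.** The assumptions give $\mathcal X_0\subseteq\mathcal X$. Take any fair distribution and an optimal plan to it. Both costs are sums of a feature part and a label part, and changing the features of an atom does not affect fairness.

Fix an atom, and let $X$ be the feature vector of a random sample conditioned on being sent to it. Let $M$ be the mean, respectively the coordinatewise median, of $g$ independent copies of $X$. It suffices to show that the expected cost between $X$ and $M$ is at most $1+4/\sqrt g$ times the cost of the best fixed center. Some value of $M$ is then a suitable replacement.

For the squared cost, $\mathbb E\|X-M\|_2^2=(1+1/g)\,\mathbb E\|X-\mathbb EX\|_2^2$.

For the $\ell_1$ cost, consider one coordinate and put $v=v(z)=\min\{\Pr(X\le z),\Pr(X>z)\}$. Every fixed center costs at least $\int v\,dz$. Integrating the probability that $z$ separates $X$ from $M$ gives
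$$
\mathbb E|X-M|=\int\big(v+(1-2v)\psi(v)\big)\,dz,\qquad \psi(v)=\Pr\big(\mathrm{Bin}(g,v)>g/2\big).
$$
If $1-2v\ge1/\sqrt g$, use Chebyshev's inequality $\psi(v)\le4v/(g(1-2v)^2)$. Otherwise use $v\ge1/4$ and $\psi\le1$. In both cases $(1-2v)\psi(v)\le4v/\sqrt g$. ∎

**Proof of Lemma 3.2.** Let $q=q(\nu)$ and $q'=q+\operatorname{div}r$. Orient each edge according to the sign of $r$. Decompose $r$ into cycles and simple paths that run from labels with $q_a>q'_a$ to labels with $q_b<q'_b$. Let $f_{ab}$ be the total mass on paths from $a$ to $b$. Then $\sum_bf_{ab}=\max\{q_a-q'_a,0\}\le q_a$.

A path has fewer than $K$ edges and $p\le2$, so $\gamma(a,b)^p$ is at most $K$ times the sum of $\gamma^p$ along the path. By the Cauchy–Schwarz inequality,
$$
\sum_{a,b}f_{ab}\gamma(a,b)^p\le K\sum_{a<b}\gamma(a,b)^p|r_{ab}|\le K^2\|r\|_\gamma.
$$

For each $a$, lay the atoms with label $a$ along an interval of length $q_a$. Cut off consecutive pieces of lengths $f_{ab}$ for $b\ne a$, and give piece $b$ the label $b$, keeping all features. There are fewer than $K^2$ cuts, and each adds at most one atom. The new label marginal is $q'$. By (1), the transport cost is the left side above. ∎

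**Proof of Lemma 5.1.** Initially $\Phi\le B$, as $r=0$ is feasible with an optimal plan to $\nu_0$. Both terms of $\Phi$ are nonnegative, and each move lowers $\Phi$ by more than $\varphi/k$. This gives the bounds on $\Phi(S)$, on $|S|$ and on the number of moves.

We may assume $m\le|\mathcal F|$. Each step examines $(|\mathcal F|+1)^{O(t)}$ sets. For each set, (6) is a convex quadratic program with rational data, which can be solved exactly in polynomial time [18]. The projections use Lemma 3.3 with $j\le H'$, and $H$ and $H'$ are polynomial in $K$ and $t$. ∎

### B.2 Proof of Proposition 5.2

Lemmas 3.2 and 5.1 show that $\nu$ is fair and has at most $k+H+K^2=k+h$ atoms. Since $\Phi(S)\le B$, we have $\|r\|_\gamma\le\sqrt\delta\,B$, and hence
$$
W(\nu_P,\nu)^p\le K^2\sqrt\delta\,B=\zeta^2B. \tag{7}
$$

Let $O=\operatorname{supp}\nu^*$. Draw a uniformly random sample $Z$. Given the sample, draw $s\in S$ according to $P$, and draw $o\in O$ according to an optimal plan to $\nu^*$. Put
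$$
A=\mathbb E\,c(Z,s)\le B,\qquad V=\mathbb E\,c(Z,o)=W(\mu,\nu^*)^p\le B.
$$
We bound $A$ in five steps.

**Step 1. Label prices.** With $P$ fixed, $r$ minimizes $\|\cdot\|_\gamma^2$ over a convex set. Thus
$$
\langle r,r'-r\rangle_\gamma\ge0\qquad\text{whenever }q(\nu_P)+\operatorname{div}r'\in Q. \tag{8}
$$
In particular, $r$ is orthogonal to every flow with zero divergence. Fix a label $a_0$ and set $\lambda_a=-\frac{2}{\delta B}\langle r,e(a_0,a)\rangle_\gamma$. The flow $e(a_0,a)+e(a,b)-e(a_0,b)$ has zero divergence, so
$$
\lambda_b-\lambda_a=-\tfrac{2}{\delta B}\langle r,e(a,b)\rangle_\gamma. \tag{9}
$$
For an atom $u$, write $\lambda_u$ for the price of its label, and define
$$
\Delta(u)=c(Z,u)+\lambda_u-c(Z,s)-\lambda_s.
$$

Now let $u$ be any random atom on the same probability space, and let $\tau\in(0,1]$. Redirect a fraction $\tau$ of the mass from $s$ to $u$, and replace $r$ by $r-\tau\,\mathbb E\,e(s,u)$. This leaves $q(\nu_P)+\operatorname{div}r$ unchanged. Expanding the square and using (3) and (9) gives
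$$
G(S')-G(S)\le\tau\,\mathbb E\Delta(u)+\frac{\tau^2\,(\mathbb E\,c(s,u))^2}{\delta B} \tag{10}
$$
for every set $S'$ containing all atoms used by the new plan.

We record two consequences. Applying (10) with $S'=S$ to the redirection of a single outcome, and letting $\tau\to0$, gives
$$
\Delta(v)\ge0\quad\text{almost surely, for every }v\in S. \tag{11}
$$
Next, the flow $r'=\mathbb E\,e(s,o)$ satisfies $q(\nu_P)+\operatorname{div}r'=q(\nu^*)\in Q$. By (8), $\langle r,r'\rangle_\gamma\ge0$. By (9), this means $\mathbb E[\lambda_o-\lambda_s]\le0$, so
$$
\mathbb E\Delta(o)\le V-A. \tag{12}
$$

**Step 2. A fallback for each atom of $O$.** For $u\in O$, choose
$$
\pi(u)\in\arg\min_{v\in S}\big\{(1+\zeta)\,\mathbb E[c(Z,v)\mid o=u]+\lambda_v\big\}.
$$
The factor $1+\zeta$ will bound the distance to the fallback regardless of the prices. Let $(Z',s')$ be a copy of $(Z,s)$ that is conditionally independent of it given $o$. Define
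$$
\Pi=\mathbb E\,c(Z,\pi(o)),\qquad T=\mathbb E\,c(Z,s'),\qquad R=\mathbb E\Delta(\pi(o)).
$$
The minimum defining $\pi(u)$ is at most the average over $v$ drawn from the law of $s'$ given $o=u$. Therefore $(1+\zeta)\Pi+\mathbb E\lambda_{\pi(o)}\le(1+\zeta)T+\mathbb E\lambda_s$, that is,
$$
R+\zeta\Pi\le(1+\zeta)T-A. \tag{13}
$$
The prices have cancelled from the right side.

For $p=1$, the triangle inequality along $Z,o,Z',s'$ gives $T\le2V+A$. For $p=2$, let $\bar z=\mathbb E[Z\mid o]$ in the ambient Euclidean space, so that $\mathbb E\|Z-\bar z\|^2\le V$. Conditional independence and Minkowski's inequality give
$$
T=\mathbb E\|Z-\bar z\|^2+\mathbb E\|\bar z-s'\|^2\le V+(\sqrt V+\sqrt A)^2.
$$
In both cases,
$$
T\le A+2V+2(p-1)\sqrt{AV}\le5B. \tag{14}
$$
By (11), $R\ge0$. Hence (13) yields
$$
\Pi\le10B/\zeta,\qquad R\le10B,\qquad R\le T-A+5\zeta B. \tag{15}
$$

**Step 3. Test swaps.** We use the family of [8, 9]. Pad $S$ with dummy elements to size $\max\{|S|,k\}\ge|O|$. For $v\in\pi(O)$, let $d_v=|\pi^{-1}(v)|$. Assign to each such $v$ its own $d_v-1$ *spare* elements of the padded set, chosen outside $\pi(O)$. There are enough, since $\sum_v(d_v-1)=|O|-|\pi(O)|$.

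- If $d_v\le t$, form one swap of weight $1$. It inserts $\pi^{-1}(v)$ and deletes $v$ and its spares.
- If $d_v>t$, form every swap that inserts one element of $\pi^{-1}(v)$ and deletes one spare of $v$. Each has weight $1/(d_v-1)$.

Let swap $i$ insert $O_i$, delete $S_i$, and have weight $\kappa_i$. Each element of $O$ is inserted with total weight exactly $1$, so $\sum_i\kappa_i\le k$. Each element of $S$ is deleted with total weight at most $1+\zeta$. Also $|O_i|=|S_i|\le t$ and $\pi^{-1}(S_i)\subseteq O_i$. The set $(S\setminus S_i)\cup O_i$ has at most $\max\{|S|,k\}$ elements, so a swap does not raise the second term of $\Phi$.

Define the random atom
$$
u_i=\begin{cases}o&\text{if }o\in O_i,\\ \pi(o)&\text{if }o\notin O_i\text{ and }s\in S_i,\\ s&\text{otherwise.}\end{cases}
$$
It always lies in $(S\setminus S_i)\cup O_i$. Put $\Delta_i=\mathbb E\Delta(u_i)$ and $J_i=\mathbb E\,c(s,u_i)$. By (11), (12) and (15),
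$$
\sum_i\kappa_i\Delta_i\le V-A+(1+\zeta)R\le V-A+(T-A)+15\zeta B. \tag{16}
$$
Since $c(s,u)\le2c(Z,s)+2c(Z,u)$ for every $u$,
$$
\sum_i\kappa_iJ_i\le\mathbb E\,c(s,o)+2\,\mathbb E\,c(s,\pi(o))\le2(A+V)+4(A+\Pi)\le48B/\zeta. \tag{17}
$$

**Step 4. Local optimality.** Let $\sigma=\zeta^2\delta$, and recall that $\varphi=B/H$.

If $J_i\le\sigma B$, consider swap $i$ and apply (10) with $\tau=1$. The search has stopped, so
$$
-\varphi/k\le\Delta_i+J_i^2/(\delta B)\le\Delta_i+\zeta^2J_i.
$$

If $J_i>\sigma B$, consider the move that inserts $O_i$ and deletes nothing. It raises the second term of $\Phi$ by at most $t\varphi$. Apply (10) with $\tau=\sigma B/J_i$ to get
$$
-\varphi/k\le t\varphi+\tau\Delta_i+\tau\zeta^2J_i.
$$
Dividing by $\tau$ and using $H\sigma=2t^3$ gives
$$
\Delta_i\ge-\zeta^2J_i-\frac{t+1}{H\sigma}J_i\ge-2\zeta^2J_i.
$$

In either case $\Delta_i\ge-\varphi/k-2\zeta^2J_i$. Summing with the weights and using (17),
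$$
\sum_i\kappa_i\Delta_i\ge-\varphi-96\zeta B\ge-97\zeta B. \tag{18}
$$

**Step 5. Conclusion.** Combining (14), (16) and (18),
$$
A\le3V+2(p-1)\sqrt{AV}+112\zeta B.
$$
For $p=1$, this gives $A\le3V+11\sqrt\zeta\,B$, because $\zeta\le1/121$. For $p=2$, it gives $(\sqrt A-\sqrt V)^2\le4V+112\zeta B$, and so $\sqrt A\le3\sqrt V+11\sqrt{\zeta B}$. In both cases
$$
W(\mu,\nu_P)\le A^{1/p}\le3V^{1/p}+11\sqrt\zeta\,B^{1/p}.
$$
The triangle inequality and (7) finish the proof. ∎

### B.3 Proof of Proposition 5.3

Let $\nu^*$ attain $\omega_m$, with support $O$ and masses $w_u>0$. Put $V=\omega_m^p$, so that $V\le B\le C_0V$. For $u\in O$, let $d_u$ be the distance from $u$ to $O\setminus\{u\}$, taken to be infinite if $|O|=1$. Call $u$ *crowded* if $w_ud_u^p\le\beta V$.

**Fewer than $3h'$ atoms are crowded.** Suppose otherwise. For each $u\in O$, choose a nearest other atom $u^+\in O$. In the graph with edges $\{u,u^+\}$, every subgraph has at most as many edges as vertices, and hence has a vertex of degree at most two. The graph is therefore 3-colorable. So there is a set $U$ of $h'$ crowded atoms with $u^+\notin U$ for all $u\in U$.

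Move the mass of each $u\in U$ to $u^+$. The result $\nu'$ has at most $m-h'$ atoms, and $W(\nu^*,\nu')^p\le h'\beta V\le\zeta^2V$.

The flow $r=\sum_{u\in U}w_u\,e(u^+,u)$ restores the label marginal of $\nu^*$. By (3), $\|r\|_\gamma\le h'\beta V=\zeta^2V/K^2$. Lemma 3.2 gives a fair $\nu''$ with at most $m-h'+K^2=m-h$ atoms and $W(\nu',\nu'')^p\le\zeta^2V$. Hence $\omega_{m-h}\le(1+2\zeta)\omega_m$, contrary to the hypothesis.

**Most atoms have their own nearby point in $S$.** In line 2 the polytope is the whole simplex, so $G=\operatorname{cost}$. Draw $(Z,o)$ from an optimal plan to $\nu^*$, and let $s$ be a nearest point of $S$ to $Z$. Put $\xi=\rho(Z,o)+\rho(Z,s)$. Since $V\le B$ and $\operatorname{cost}(S)\le B$, we have $\mathbb E\xi^p\le4B$.

Call $u\in O$ *regular* if it is not crowded and $\mathbb E[\xi^p\mathbf 1_{o=u}]\le\zeta^2\beta V$. The number of atoms that are not regular is at most
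$$
3h'+\frac{4C_0}{\zeta^2\beta}=\zeta H'-1.
$$
For regular $u$, let $\pi(u)$ be a nearest point of $S$ to $u$. On the event $o=u$, we have $\rho(u,\pi(u))\le\xi$. Therefore
$$
w_u\,\rho(u,\pi(u))^p\le\zeta^2\beta V\le\zeta^p\,w_ud_u^p,
$$
so $\rho(u,\pi(u))\le\zeta d_u$. The map $\pi$ is injective on regular atoms, since $\pi(u)=\pi(u')$ with $u\ne u'$ would give $\rho(u,u')\le2\zeta\rho(u,u')$.

**Test moves.** For regular $u$, replace $\pi(u)$ by $u$, and send to $u$ all outcomes with $o=u$ or $s=\pi(u)$. This does not increase $|S|$. If $s=\pi(u)$ and $o\ne u$, then
$$
\rho(u,s)\le\zeta\rho(u,o)\le\zeta\big(\rho(u,s)+\xi\big).
$$
Thus $\rho(u,s)\le2\zeta\xi$, which gives $c(Z,u)-c(Z,s)\le6\zeta\xi^p$ for both values of $p$. The move therefore changes $\Phi$ by at most
$$
\mathbb E\big[(c(Z,o)-c(Z,s))\mathbf 1_{o=u}\big]+6\zeta\,\mathbb E\big[\xi^p\mathbf 1_{s=\pi(u)}\big].
$$

For any other $u\in O$, insert $u$ and send to it the outcomes with $o=u$. This changes $\Phi$ by at most
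$$
\mathbb E\big[(c(Z,o)-c(Z,s))\mathbf 1_{o=u}\big]+B/H'.
$$

Each of these at most $m$ changes is at least $-B/(mH')$. Summing them and using the injectivity of $\pi$,
$$
-B/H'\le V-\operatorname{cost}(S)+24\zeta B+(\zeta H'-1)B/H'.
$$
Hence $\operatorname{cost}(S)\le V+25\zeta B\le(1+25C_0\zeta)V$. ∎

### B.4 Proofs of Theorem 5.4 and Its Corollaries

**Proof of Theorem 5.4.** First let the candidate set be finite. If the algorithm returns in line 1, its output is optimal. Otherwise $\omega_m>0$. The distribution $\nu_1$ is fair with at most $m$ atoms by Lemma 3.3. So is $\nu_2$, when it is computed, by Proposition 5.2.

If $\omega_{m-h}\le(1+2\zeta)\omega_m$, then line 4 is executed. Apply Proposition 5.2 with $\nu^*$ attaining $\omega_{m-h}$. By (5),
$$
W(\mu,\nu_2)\le(3+12C_0\sqrt\zeta)(1+2\zeta)\,\omega_m.
$$
Otherwise, Proposition 5.3 and (4) give
$$
W(\mu,\nu_1)\le(3+50C_0\zeta)\,\omega_m.
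$$
For a suitable $t=O(\eta^{-2})$, both factors are at most $3+\eta/2$. Lemma 5.1 gives the running time.

For continuous features, first apply Lemma 3.1 with an odd $g=O(\eta^{-2})$ such that $(3+\eta/2)(1+4/\sqrt g)\le3+\eta$. The resulting candidate set has at most $n^g$ feature vectors. ∎

**Proof of Corollary 5.5.** Discretize as above, and compute an $\alpha_0$-approximate unconstrained solution $S$ with at most $m$ points. By linear programming, find a fair distribution on $\mathcal F$ closest to $\mu_S$, with no bound on its size. Fix its label marginal and pass to an optimal vertex, as in Appendix A. This gives a fair $\nu_0$ with at most $m+K$ atoms. The argument for (4) shows that $B_0=W(\mu,\nu_0)^p\le C_0\omega_m^p$. If $B_0=0$, return $\nu_0$.

Otherwise run the procedure of Proposition 5.2 with $k=m+K$ for $B=B_0,2B_0,4B_0,\dots$. Stop after the first $B$ that exceeds every transport cost, and return the best output. There are polynomially many runs, because $B_0$ has polynomial bit length. Every output is fair and has at most $m+K+h$ atoms.

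The first value $B\ge\omega_m^p$ satisfies $B\le\max\{B_0,2\omega_m^p\}\le C_0\omega_m^p$. That run achieves ratio $3+12C_0\sqrt\zeta$. Lemma 3.3 is never called, so the exponent of the running time depends only on $\eta$. ∎

**Proof of Corollary 5.6.** For every admissible $\nu'$,
$$
W(\mu_*,\nu)\le W(\mu_*,\mu)+(3+\eta)W(\mu,\nu')\le(4+\eta)W(\mu_*,\mu)+(3+\eta)W(\mu_*,\nu').\qquad∎
$$

### B.5 Proof of Theorem 6.1

Unary Bin Packing asks whether positive integers $a_1,\dots,a_N$ fit into $b\ge2$ bins of capacity $U$, with all numbers written in unary. It is NP-hard, and under ETH it has no algorithm running in time $f(b)\,|I|^{o(b/\log b)}$ [19]. After rejecting instances with $\sum_ja_j>bU$ and adding unit items, we may assume $\sum_ja_j=bU$.

**Construction.** Let $\mathcal Y=\{0,\dots,b\}$, with $p_{Y_T}(0)=1/2$ and $p_{Y_T}(y)=1/(2b)$ for $y\ge1$. For a large integer $\Lambda$, encode the two groups as $\mathcal D=\{0,\Lambda\}$. Put $w=(1-\epsilon)/(4bU)\le1/8$.

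In each group, place a site of mass $(1+\epsilon)/4$ at feature $0$, and a site of mass $a_jw$ at feature $j\Lambda$ for $j=1,\dots,N$. Each group then has mass $1/2$. At every site, distribute the outcomes according to $p_{Y_T}$. This is the empirical distribution of $n$ samples, where $n$ is polynomial in $bU$ and independent of $\Lambda$. Let $m=2(N+1)$, the number of sites.

**If a packing exists.** Put one atom at each site, with the mass and group of that site. Give the atoms at feature $0$ the outcome $0$, and give every other atom the index of its item's bin. In each group, the conditional outcome probabilities are $(1+\epsilon)/2$ for $y=0$ and $(1-\epsilon)/(2b)$ for $y\ge1$. Thus (2) holds. Only outcomes have changed, so $W\le b$.

**If no packing exists.** We claim that every plan to a fair distribution with at most $m$ atoms moves mass at least $w/2$ over a distance of at least $\Lambda/2$. Suppose not.

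Every site has mass at least $w$. It therefore has an atom of its own group whose feature is at distance less than $\Lambda/2$. These neighborhoods are disjoint, so each site has exactly one such atom and there are no other atoms. The mass of any set of atoms then differs from the mass of the corresponding sites by less than $w/2$.

Fix one group, and let $M_y$ be the total mass of its sites whose atoms have outcome $y$. By (2) and $(1+\epsilon)p_{Y_T}(y)\le1$,
$$
\tfrac12(1-\epsilon)\,p_{Y_T}(y)-w<M_y<\tfrac12(1+\epsilon)\,p_{Y_T}(y)+w.
$$
For $y\ge1$, the upper bound is at most $(1+\epsilon)/4$, so the atom of the site at feature $0$ has outcome $0$. The lower bound equals $(U-1)w$, so each outcome $y\ge1$ receives items of total size at least $U$. Since the sizes sum to $bU$, this is a packing, a contradiction.

The claim gives $W\ge w\Lambda/4$ for both costs. Choose $\Lambda>2^{n+2}b/w$, which needs only polynomially many bits. A $2^n$-approximation then distinguishes the two cases. Since $K=2(b+1)$, both assertions follow. ∎
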